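# Arbitrage-Free Averaging of the Volatilities Implicit in Option Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric estimators of the state-price density (SPD) often average implied volatilities at a fixed strike, which can turn arbitrage-free data into a negative density. We show that the fault lies in the coordinate. Index each option by $z$, its log-moneyness divided by its own total implied volatility. Then averages of arbitrage-free total-variance surfaces are free of static arbitrage, provided the surfaces obey one explicit slope inequality. The inequality is sharp. It holds automatically wherever the smile rises away from the money, and wherever $|z|\le 2$ and total volatility is at most 200 percent. For surfaces with a common bound on total volatility, a change of scale removes it. Among moneyness conventions affine in log strike, including strike and delta, only $z$ preserves absence of arbitrage in this way at all strikes.

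---

Option prices reveal the prices of states: the state-price density, or SPD, is the second derivative of the call price in the strike (Breeden and Litzenberger (1978)). Aït-Sahalia and Lo (1998) turned this identity into a nonparametric estimator. The version they take to the data pools a year of quotes, averages the Black-Scholes implied volatilities with kernel weights, converts the result into prices, and differentiates twice.

There is a good reason to average volatilities. If each day's smile is flat, so is the average, whereas averaging prices would create fat tails that no single day displayed. But an average of arbitrage-free smiles need not be arbitrage-free, and more data do not cure the problem. When an omitted state variable moves the smile, the regression function itself can have a negative SPD.

The literature has responded in three ways. The first is to work with prices, for which the no-arbitrage restrictions are linear (Aït-Sahalia and Duarte (2003), Fengler (2009), Buehler et al. (2026)). The second is to keep implied volatilities and to impose, penalize or linearize a nonconvex constraint (Benko et al. (2007), Ackerer, Tagasovska, and Vatter (2020), Deschâtres (2026)). The third is to use a parametric family with tractable restrictions (Gatheral and Jacquier (2014), Corbetta et al. (2019)).

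In this paper we show that the nonconvexity can be removed without leaving implied volatility. Let $z=\ln(X/F)/(\sigma\sqrt\tau)$, where $X$ is the strike, $F$ the forward price, $\tau$ the maturity and $\sigma$ the option's own implied volatility. As functions of $z$, the arbitrage-free total-variance surfaces that satisfy one slope inequality form a convex set. No model or smoothness is assumed.

On the range $|z|<2$, with $\sigma\sqrt\tau\le2$, the slope inequality follows from absence of arbitrage itself, so the whole arbitrage-free set is convex there. We also prove that the inequality cannot be weakened, and that $z$ cannot be replaced by the strike, by delta, or by any other convention affine in log strike.

Under these conditions the result has three uses. First, kernel regression across dates with nonnegative weights preserves absence of arbitrage in every sample and in the population, whatever variables are omitted. Second, total variance can be interpolated linearly across maturities. Third, fitting an arbitrage-free variance surface to noisy quotes becomes a convex problem. Throughout, arbitrage means static arbitrage across strikes and maturities.

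Section I states the results and compares them with earlier work. Section II applies them to estimation, and Section III concludes. The proofs are in the Appendix.

## I Averages of Implied Volatility Surfaces

### A Call Prices, Smiles, and SPDs

Divide strikes by the forward price and call prices by the discounted forward price. Write $K=X/F$ and $k=\ln K$. Let $v=\sigma\sqrt\tau$ denote total volatility and $w=v^2$ total variance. The Black-Scholes price is

$$B(k,v)=\Phi(a)-e^k\Phi(-b),\qquad a=\frac v2-\frac kv,\qquad b=\frac v2+\frac kv, \tag{1}$$

where $\Phi$ is the normal distribution function and $\varphi$ will denote its density. In the usual notation, $a=d_1$ and $b=-d_2$.

A *call function* is a convex nonincreasing function $C$ on $(0,\infty)$ with $(1-K)^+\le C(K)\le1$ and $0<C(1)<1$. An *arbitrage-free call surface* is a family of call functions $C_\tau$, over any set of maturities, that is nondecreasing in $\tau$. These are the standard static restrictions. If also $C_\tau(\infty)=0$ for each $\tau$, the prices are generated by a nonnegative martingale (Kellerer (1972)).

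We index options by

$$z=\frac kv=-\frac{d_1+d_2}{2}. \tag{2}$$

For every call function and every real $z$, the equation $B(zv,v)=C(e^{zv})$ has exactly one positive root (Lemma 1). We denote it by $V(z)$ and call $V$ the *smile* of $C$. A function $V(z,\tau)$ is *arbitrage-free on* an open interval $I$ if it agrees for $z\in I$ with the smiles of an arbitrage-free call surface.

We measure the slope of a smile by the elasticity

$$\mu=-\frac kv\,\frac{\partial v}{\partial k},\qquad\text{so that}\qquad 1+\mu=\frac{V}{V+zV'}>0. \tag{3}$$

These are right derivatives, which always exist. Thus $\mu\le0$ where volatility rises away from the money, and $\mu$ is large only where it falls very steeply. Where $V$ is twice differentiable, the SPD at $K=e^{zV(z)}$ is

$$C''(K)=\frac{\varphi(b)\,V}{K\,(V+zV')^3}\,\big[V''-\Gamma(z,V,V')\big], \tag{4}$$

where

$$\Gamma(z,v,p)=\frac{2p^2}{v}-(v+zp)\Big(1-\frac{p^2}{4}\Big). \tag{5}$$

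### B Averaging at Fixed $z$

A *scale* is a smooth function $\psi$ on $(0,\infty)$ with $\psi'>0$. The $\psi$-average of a random smile is $\psi^{-1}(E[\psi(V)])$. We consider three cases, each with a condition on the smile.

| Case | Quantity averaged | Condition |
|---|---|---|
| (a) | total variance, $\psi(v)=v^2$ | $w\mu(\mu+4)\le48(1+\mu)$ |
| (b) | volatility, $\psi(v)=v$ | $w(1+\mu)\le24$ |
| (c) | $\psi(v)=\int_0^v x^{r-1}e^{-x^2/8}dx$, for a fixed $r\ge1$ | $w\le(r+1)/3$ |

**Theorem 1.** *Fix one of the three cases and an open interval $I$, possibly the whole line. Let $V(z,\tau)$ be the smiles of a random arbitrage-free call surface. Suppose that, for each $\tau$, the condition holds on $I$ almost surely and $E[\psi(V(0,\tau))]<\infty$. Then*

$$\bar V(z,\tau)=\psi^{-1}\big(E[\psi(V(z,\tau))]\big) \tag{6}$$

*is arbitrage-free on $I$ and satisfies the same condition there. If $I=\mathbb R$ and the random call prices vanish as $K\to\infty$, so do those of $\bar V$.*

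Condition (a) is implied by $w(\mu+3)\le48$. Even at a total volatility of 100 percent, it can fail only where implied volatility falls locally faster than $|k|^{-45}$. Over a wide range, absence of arbitrage already forbids a violation.

**Corollary 1.** *Every smile satisfies (a) wherever $\mu\le0$, and wherever $|z|\le2$ and $v\le2$. It satisfies (b) wherever $|z|\le2$ and $v\le1$. In particular, for any set of maturities, the set*

$$\mathcal K=\{V^2:\ V\text{ is arbitrage-free on }(-2,2)\text{ and }V\le2\text{ there}\} \tag{7}$$

*is convex.*

On this interval the symmetrized delta $\Phi(-z)$ runs from 2.3 to 97.7 percent. Beyond it, case (a) allows rising wings with unbounded variance.

Case (c) imposes no slope condition at any strike, and any bound on total variance can be accommodated by increasing $r$. With $r=2$ the rule is to average $e^{-w/8}$, and it applies to all surfaces with $\sigma^2\tau\le1$. For comparison, every option in the sample of Aït-Sahalia and Lo has $\sigma^2\tau<0.2$.

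The Bachelier formula suggests why $z$ works. If $k$ is the strike minus the forward, the Bachelier price is $v\Psi(z)$, with $\Psi(z)=\varphi(z)-z\Phi(-z)$. A linear call price $\alpha-\beta k$ then has $1/V(z)=(\Psi(z)+\beta z)/\alpha$, and such functions are closed under addition. Since a convex price is a maximum of linear ones, harmonic averages at fixed $z$ preserve convexity. This is the device behind Firey's (1961) polar means of convex bodies. The Black-Scholes formula loses this linearity, but the inequality $V''\ge\Gamma$ remains a convex constraint in the three cases above.

### C The Limits of Averaging

The conditions in cases (a) and (b) are exact, and some condition is unavoidable.

**Theorem 2.** *(i) Suppose a smile violates condition (a), or condition (b), at a point $z$. Then there are two smiles, with levels and slopes at $z$ arbitrarily close to its own, whose equally weighted average on the corresponding scale has a negative SPD at $z$.*

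*(ii) No scale makes every average of two smiles at fixed $z$ arbitrage-free.*

Next consider other ways to index options. A *convention* defines moneyness $\zeta$ through

$$k=A(v)+\zeta J(v), \tag{8}$$

with $A$ and $J>0$ smooth. Fixed strike is $A=0$, $J=1$. Fixed $d_1$ (that is, fixed delta) and fixed $d_2$ are $A=\pm v^2/2$, $J=v$. Fixed $z$ is $A=0$, $J=v$.

We say that a convention and a scale *fail at* $(\zeta,v)$ if, for every $\varepsilon>0$, there are two call functions such that:

- near $\zeta$, their total volatilities are smooth functions of moneyness;
- at $\zeta$, both have total volatility within $\varepsilon$ of $v$, and $\mu<\varepsilon$;
- their equally weighted $\psi$-average at fixed moneyness has a negative SPD at $\zeta$.

For small $\varepsilon$ both inputs satisfy condition (a) near $\zeta$, so steeply falling smiles are not the cause of such a failure.

**Theorem 3.** *(i) Fix $v>0$. Unless $A'(v)=A(v)/v$ and $J'(v)=J(v)/v$, every scale fails at $(\zeta,v)$ for some $\zeta$. Hence, if some scale never fails over an interval of volatilities, $\zeta$ is an affine function of $z$ there.*

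*(ii) At fixed strike, averaging variance fails at every $k\ne0$ and every $v$, and averaging volatility fails wherever $d_1d_2>0$. At fixed $d_1$ or fixed $d_2$, both fail at every $(\zeta,v)$.*

As an example, take $k=-0.2$ and $v=0.1$. There are two-state models with this implied volatility and with slopes $\partial v/\partial k=0.4$ and $-0.4$. Average their volatilities at fixed strike. By (A2) and (A9) below, the resulting SPD at $k$ is $-0.16\,d_1d_2\approx-0.64$ times the lognormal density. If an omitted variable switches the market between these models with equal probability, a regression of implied volatility on strike targets this negative density.

Part (i) concerns rules meant to work at all strikes. It does not exclude other conventions with specially chosen scales on a bounded range.

### D Comparisons with Other Approaches

#### D.1 Normalized Strikes

The coordinate $z$ is not new. Fukasawa (2012) proves that $d_1$ and $d_2$ are monotone in the strike. De Marco (2021) studies $z$ itself and deduces a harmonic-mean representation of the smile, and Lucic (2021) parametrizes smiles through such transformations. Mingone (2022) parametrizes the smiles in delta that satisfy Fukasawa's necessary conditions, and describes the treatment of the full butterfly condition in delta as essentially open.

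We use two known ingredients, both rederived in the Appendix. They are Durrleman's expression for the SPD (see Roper (2010)) and the Mills-ratio bounds on the slope of a smile (see Lee (2005)). To our knowledge, the convexity of the full no-arbitrage constraint in $z$, its exact range, and the uniqueness of $z$ are new.

#### D.2 Prices and Fixed Strikes

Noguer i Alonso (2026) shows that the constrained set of total variances at fixed strike is nonconvex, and recovers convexity by passing to prices. Gatheral and Jacquier (2014) likewise pass to prices to interpolate between general smiles. A mixture of prices with different flat smiles does not have a flat smile, whereas (6) preserves the Black-Scholes family.

Barski and Wiśniewolski (2026) derive no-arbitrage conditions for factor models at fixed moneyness. For a model of total variance that is linear in its factors at fixed $z$, Theorem 1 gives a simple sufficient check: verify absence of arbitrage and condition (a) at the vertices of the factor polytope.

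## II Estimating SPDs

### A Kernel Regression

Suppose that on each date $t=1,\dots,n$ we have state variables $\mathbf Z_t$ and an arbitrage-free call surface at finitely many maturities, with smiles $V_t$. Let $\pi_t(\mathbf Z)$ be nonnegative weights summing to one, such as Nadaraya-Watson weights from a nonnegative kernel. Define

$$\hat V^2(z,\tau;\mathbf Z)=\sum_{t=1}^n\pi_t(\mathbf Z)\,V_t^2(z,\tau). \tag{9}$$

**Corollary 2.** *If each $V_t$ satisfies (a) on $I$, then $\hat V$ is arbitrage-free on $I$ for every sample and every $\mathbf Z$. If also $E[V_t^2(0,\tau)]<\infty$ for each $\tau$, the population counterpart $E[V_t^2\mid\mathbf Z_t]^{1/2}$ is almost surely arbitrage-free on $I$.*

No assumption is made about the bandwidth, serial dependence, stationarity, or the completeness of $\mathbf Z_t$. The same conclusion holds for any weighted average of today's surface and a historical one, as might be used in forecasting. When the inputs are smooth, the estimated SPD is given by (4).

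The corollary does not cover higher-order kernels, whose weights can be negative. It also requires arbitrage-free inputs. Section II.C treats noisy quotes.

### B Interpolation across Maturities

**Corollary 3.** *Let $V$ be arbitrage-free on $I$ at maturities $\tau_1<\dots<\tau_m$, and satisfy (a) there. At each fixed $z$, interpolate $V^2$ linearly in $\tau$, starting from zero at $\tau=0$. Beyond $\tau_m$, set it equal to $V^2(z,\tau_m)+c(\tau-\tau_m)$ for a constant $c\ge0$. The resulting surface on all positive maturities is arbitrage-free on $I$.*

By Theorem 3, the same averaging at fixed delta does not always preserve a nonnegative SPD. Replacing $d_1$ by $(d_1+d_2)/2$ repairs it. Related facts about lowering or raising the level of a single smile appear, in other coordinates, in Clevenger and Wan (2026) and Gatheral and Jacquier (2014).

### C Constrained Fitting

Bid and ask quotes at fixed strikes become linear constraints on $V^2$. By Lemma 1, the price at log strike $k$ lies between the prices with total volatilities $v_{\rm bid}$ and $v_{\rm ask}$ exactly when

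$$V^2(k/v_{\rm bid})\ge v_{\rm bid}^2\qquad\text{and}\qquad V^2(k/v_{\rm ask})\le v_{\rm ask}^2. \tag{10}$$

For quotes with $|z|<2$, minimizing a convex measure of misfit or roughness over $\mathcal K$, subject to (10), is therefore a convex problem. Every local minimum is global, and a strictly convex criterion has at most one minimizer.

Convexity also allows any pilot estimator $\tilde w$ to be repaired without loss. If $\hat w$ is a nearest point to $\tilde w$ in $\mathcal K$ for a Hilbert norm, then

$$\|\hat w-w_0\|\le\|\tilde w-w_0\|\qquad\text{for every }w_0\in\mathcal K. \tag{11}$$

The norm may include the two derivatives that enter the SPD, when they exist. If the daily surfaces lie in $\mathcal K$, Corollary 2 puts the regression function in $\mathcal K$ as well. Thus (11) applies to the estimand even when state variables are omitted.

## III Conclusion

Implied variances can be averaged without creating static arbitrage if options are matched by $z$ and a sharp slope inequality holds. The inequality is automatic for $|z|\le2$ and total volatility up to 200 percent. Under these conditions, pooling implied volatilities across dates yields a valid SPD, and constrained fitting is convex. Whether an estimated pricing function also excludes arbitrage by trading over time is a separate question, which we have not addressed.

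## Appendix

Let $h(x)=\varphi(x)/\Phi(-x)$. We use the classical facts (Sampford (1953)) that, for all real $x$,

$$h(x)>\max(x,0),\qquad h'=h\,(h-x)\in(0,1),\qquad h''>0.$$

We also use the values $h(0)<0.8$, $h(-1)>0.28$, $h(-5/4)>0.2$ and $h(-3/2)>0.13$. From (1), $\varphi(a)=K\varphi(b)$, $\partial_vB=\varphi(a)$ and $\partial_kB=-K\Phi(-b)$.

### I The SPD in a General Convention

Let $v(k)$ be twice differentiable, and put $\eta=dv/dk$ and $c(K)=B(k,v(k))$. Since $db/dk=(1+a\eta)/v$,

$$c'=-\Phi(-b)+\varphi(b)\eta,\qquad Kc''=\frac{\varphi(b)}{v}\Big[(1+a\eta)(1-b\eta)+v\frac{d\eta}{dk}\Big]. \tag{A1}$$

In the convention (8), write the curve as $v=V(\zeta)$ with slope $p=V'$. Put $m=A'+\zeta J'$, $m_v=A''+\zeta J''$ and $D=dk/d\zeta=J+mp$. Where $D>0$,

$$\eta=\frac pD,\qquad \frac{d\eta}{dk}=\frac{JV''-2J'p^2-m_vp^3}{D^3}.$$

Hence

$$Kc''=\frac{\varphi(b)}{D^3}\,[JV''-\Pi],\qquad \Pi=2J'p^2+m_vp^3-\frac{D(D+ap)(D-bp)}{v}. \tag{A2}$$

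For $\zeta=z$ we have $D=v+zp$, $D+ap=v(1+p/2)$ and $D-bp=v(1-p/2)$. Then $\Pi=v\Gamma$, which gives (4).

### II Smiles as Envelopes

A *line* is a function $\ell(K)=\alpha-\beta K$ with $0\le\beta<\alpha\le1$ and $(\alpha,\beta)\ne(1,0)$. For each line, $\max\{\ell,(1-K)^+\}$ is a call function. Denote its smile by $V_\ell$. Call a pair $(v,p)$ with $v>0$ *admissible at* $z$ if

$$-R_{-z}(v)\le p\le R_z(v),\qquad R_z(v)=\frac{v}{h(v/2+z)-z}. \tag{A3}$$

**Lemma 1.** *(i) For a call function $C$, the difference $B(zv,v)-C(e^{zv})$ has a unique positive root $V(z)$, and has the sign of $v-V(z)$. Moreover $V=\max_{\ell\le C}V_\ell$. If $\ell$ is the right tangent of $C$ at $e^{zV(z)}$, then $V_\ell$ and $V$ have the same value and right derivative at $z$.*

*(ii) Each $V_\ell$ is smooth and solves $V_\ell''=\Gamma(z,V_\ell,V_\ell')$. The pairs $(V_\ell(z),V_\ell'(z))$ are exactly the admissible pairs. They satisfy $|p|<2$ and $v+zp>0$.*

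*Proof.* Fix $z$ and put $K=e^{zv}$. As $v\to0$, the difference in (i) tends to $-C(1)<0$. As $v\to\infty$, both $a$ and $b$ tend to infinity, so

$$1-B=\varphi(a)\Big[\frac1{h(a)}+\frac1{h(b)}\Big]=o(\min(1,K)).$$

Convexity and monotonicity give $1-C(K)\ge(1-C(1))\min(1,K)$. The difference is therefore eventually positive, and a root exists.

The affine functions $\alpha-\beta K$ through the point $(K,B(k,v))$ are parametrized by a real number $\eta$:

$$\alpha=\Phi(a)-\varphi(a)\eta,\qquad\beta=\Phi(-b)-\varphi(b)\eta. \tag{A4}$$

We have $\alpha\le1$ and $\beta\ge0$ exactly when

$$-1/h(a)\le\eta\le1/h(b). \tag{A5}$$

In that case the affine function is a line, since $(1-K)^+<B<1$ excludes both $\beta\ge\alpha$ and $(\alpha,\beta)=(1,0)$. Also $1-z\eta>0$, because $h(b)>z$ and $h(a)>-z$.

Since $B>(1-K)^+$, the roots for the call function of a line are the roots of $B(zv,v)-\ell(e^{zv})$. At such a root, the derivatives of this expression in $v$ and $z$ are $\varphi(a)(1-z\eta)>0$ and $-v\varphi(a)\eta$. So the root is unique and smooth in $z$, with slope

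$$p=\frac{v\eta}{1-z\eta},\qquad\text{and}\qquad v+zp=\frac{v}{1-z\eta}>0. \tag{A6}$$

The increasing map $\eta\mapsto p$ sends (A5) onto (A3). Since $h(x)>x$, we have $R_{\pm z}<2$. Formula (4) with $\ell''=0$ gives the differential equation. This proves (ii), and the sign property for lines.

Now let $v_0$ be any root for $C$. Every line $\ell\le C$ has $V_\ell(z)\le v_0$, by the sign property. A supporting affine function of $C$ at $e^{zv_0}$ has $\beta\ge0$ and $\alpha\le1$. It is therefore a line, with $V_\ell(z)=v_0$. Thus $v_0=\max_{\ell\le C}V_\ell(z)$. This proves uniqueness, and the sign property follows from the limits above.

The envelope formula shows that $V$ is 2-Lipschitz and $zV(z)$ is strictly increasing. Finally, $C$ and its right tangent have the same right derivative in $K$. The chain rule gives them the same $\eta$, and hence the same $p$. ∎

**Lemma 2.** *(i) Let $V>0$ be continuous on an open interval $I$. Suppose that near each $z_0\in I$ there is a $C^2$ function $U\le V$ such that, at $z_0$, $U=V$, the pair $(U,U')$ is admissible, and $U''\ge\Gamma(z_0,U,U')$. Then $V$ is arbitrage-free on $I$.*

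*(ii) A function $V(z,\tau)$ is arbitrage-free on $I$ if it is so at each maturity separately and is nondecreasing in $\tau$.*

*Proof.* For (i), note that $zU(z)$ has a positive derivative at $z_0$. If $z_0\ge0$, then $zV\ge zU$ just to the right of $z_0$. If $z_0\le0$, then $zV\le zU$ just to its left. So the continuous function $zV(z)$ is strictly increasing on both sides of zero. We may therefore define a continuous price curve by $c(e^{zV(z)})=B(zV(z),V(z))$.

In the same way, $U$ defines a $C^2$ price curve $c_U$ near $K_0=e^{z_0V(z_0)}$. If $zU(z)=z'V(z')$, then $|z'|\le|z|$ by monotonicity, and so $V(z')\ge U(z)$. Hence $c_U\le c$, with equality at $K_0$. By (4), $c_U''(K_0)\ge0$.

It follows that $c$ is convex. Otherwise, for some small $\varepsilon>0$, the function $c+\varepsilon K^2$ minus an affine function would have an interior maximum at some $K_0$. The same would hold with $c_U$ in place of $c$, contradicting $c_U''(K_0)+2\varepsilon>0$.

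The tangent of $c_U$ at $K_0$ therefore supports $c$. By (A1), (A4) and admissibility, it is a line $\ell$. By the sign property, $V_\ell\le V$ on $I$, with equality at $z_0$.

Let $C[V]$ be the supremum of $(1-K)^+$ and all lines with $V_\ell\le V$ on $I$. It is convex, nonincreasing, at most one, and equal to $c$ where $c$ is defined. Thus it is neither $(1-K)^+$ nor the constant one, which forces $0<C[V](1)<1$. It is a call function whose smile on $I$ is $V$.

For (ii), Lemma 1 shows that each maturity satisfies the hypothesis of (i). The call functions $C[V(\cdot,\tau)]$ are nondecreasing in $\tau$ by construction. ∎

### III Convexity of the No-Arbitrage Constraint

Put $y=\psi(v)$ and $q=\psi'(v)p$. The inequality $V''\ge\Gamma$ becomes

$$(\psi(V))''\ge G(z,y,q),\qquad G=\psi'(v)\,\Gamma(z,v,p)+\psi''(v)\,p^2.$$

Let $\mathcal D_z$ be the set of $(y,q)$ for which $(v,p)$ is admissible at $z$ and satisfies the condition of the chosen case.

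**Lemma 3.** *In each of the three cases, $\mathcal D_z$ is convex and $G(z,\cdot,\cdot)$ is convex on $\mathcal D_z$.*

*Proof.* We first show that admissibility is a convex restriction on $(y,q)$. Write $R=R_z=v/g(v)$, where $g(v)=h(v/2+z)-z$ is positive, increasing and convex. The function $g-vg'$ is decreasing. It exceeds $h(v/2+z)-(v/2+z)>0$, because $g'<1/2$. So $R'=(g-vg')/g^2$ is positive and decreasing. Also $R/v$ decreases and $vR$ increases. Now

$$\frac{d}{dy}(\psi'R)=R'+\frac{\psi''}{\psi'}R,$$

and $\psi''/\psi'$ equals $1/v$, $0$ and $(r-1)/v-v/4$ in the three cases. In each case the derivative decreases. Hence $\psi'R_{z}$ and $\psi'R_{-z}$ are concave in $y$, and (A3) defines a convex set.

It remains to check that each condition defines a convex set on which the Hessian of $G$ is positive semidefinite at admissible pairs.

*Case (a).* Here $y=w$ and

$$G=\frac{q^2(24+zq)}{16w}+\frac{q^2}{8}-2w-zq.$$

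Put $t=-zq/2=w\mu/(1+\mu)$, so that $w-t=w/(1+\mu)>0$. Then

$$G_{ww}=\frac{q^2(12-t)}{4w^3},\qquad G_{wq}=-\frac{3q(8-t)}{8w^2},\qquad G_{qq}=\frac{12-3t+w}{4w}.$$

The determinant of the Hessian is

$$\frac{q^2}{64w^4}\big[4(12-t)(w-t)-t^2\big]=\frac{q^2\,[48(1+\mu)-w\mu(\mu+4)]}{64w^3(1+\mu)^2}. \tag{A7}$$

Condition (a) says that $4(12-t)(w-t)\ge t^2$. As $w>t$, this is equivalent to

$$t<12\qquad\text{and}\qquad w\ge t+\frac{t^2}{4(12-t)}.$$

The last expression is convex in $t<12$, and $t$ is linear in $q$, so this region is convex. On it, if $q\ne0$, then $G_{ww}>0$ and the determinant is nonnegative. If $q=0$, the only nonzero entry is $G_{qq}>0$.

*Case (b).* Here $G=\Gamma$, with

$$\Gamma_{vv}=\frac{4p^2}{v^3},\qquad\Gamma_{vp}=\frac p2-\frac{4p}{v^2},\qquad\Gamma_{pp}=\frac4v+\frac v2+\frac{3zp}{2}.$$

The determinant is

$$\frac{p^2}{4v^3}\big[24(v+zp)-v^3\big]. \tag{A8}$$

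Condition (b) is the convex restriction $v^3\le24(v+zp)$. Semidefiniteness follows as in case (a).

*Case (c).* The condition is an upper bound on $y$, so it is convex. Put $\rho=r+1$, $\chi=v\psi'(v)$, $\kappa=r-w/4$, $u=p/v=q/\chi$ and $x=zu>-1$. Then

$$G=\rho\frac{q^2}{\chi}+\frac{zwq^3}{4\chi^2}-\chi-zq,\qquad\frac{d\chi}{dy}=\kappa,\qquad\frac{dw}{dy}=\frac{2w}{\chi}.$$

Any direction in the $(y,q)$ plane can be written as $\chi\cdot(L,\;P+(\kappa-1)uL)$. The second derivatives of the first three terms of $G$ in this direction are, after division by $\chi$,

$$2\rho(P-uL)^2+\tfrac12\rho wu^2L^2,\qquad \tfrac32xwP^2+\tfrac12xwu^2\Big(r-1+\frac w4\Big)L^2,\qquad\tfrac12wL^2.$$

Twice their sum is

$$4\rho(P-uL)^2+3xwP^2+wNL^2,\qquad N=1+u^2\Big[\rho+x\Big(r-1+\frac w4\Big)\Big].$$

This is nonnegative if $x\ge0$.

Suppose instead that $x=-\theta$ with $0<\theta<1$. Since $3w\le\rho$, the coefficient of $P^2$ is $4\rho-3\theta w\ge3\rho$. The determinant of the form is $w[(4\rho-3\theta w)N-12\rho\theta u^2]$. It suffices to prove that $N/u^2\ge4\theta$.

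Put $s=v/2$, $e=1/|u|$ and $\xi=s-|z|$. Since $zp<0$, admissibility gives $e\ge|z|+h(\xi)$. Therefore

$$d:=e-|z|\ge h(\xi),\qquad j:=e-s\ge h(\xi)-\xi>0.$$

We have $N/u^2\ge e^2-s^2+2\ge je+2$ and $4\theta=4-4d/e$. So it is enough to show that $je+4d/e\ge2$.

- If $\xi\le-5/4$, then $j>1.45$, because $h(\xi)-\xi$ is decreasing. Hence $je\ge j^2>2$.
- If $\xi>-5/4$, then $jd\ge h'(\xi)\ge h'(-5/4)>0.2\times1.45>1/4$. Hence $je+4d/e\ge4\sqrt{jd}>2$. ∎

### IV Proofs of Theorem 1 and the Corollaries

*Proof of Theorem 1.* Fix a maturity and a point $z_0\in I$. Let $\ell$ be the right tangent of the random call function at the strike $e^{z_0V(z_0)}$. Its coefficients are measurable, and by Lemma 1 the random pair

$$(y,q)=\big(\psi(V_\ell),\;(\psi(V_\ell))'\big)(z_0)$$

lies in $\mathcal D_{z_0}$. Define $Y(z)=E[\psi(V_\ell(z))]$ and $U=\psi^{-1}(Y)$. Then $U\le\bar V$, with equality at $z_0$.

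By (A3), $|V_\ell'|<2$, and $|V_\ell'|/V_\ell$ is locally bounded in $z$, uniformly in $\ell$. Together with $V_\ell''=\Gamma$, these facts bound $\psi(V_\ell)$ and its first two derivatives near $z_0$ by a constant times $1+\psi(V(0))$, in each of the three cases. So $Y$ is $C^2$ and may be differentiated under the expectation.

The mean of an integrable random vector in a convex subset of the plane lies in that subset. By Lemma 3, $(Y(z_0),Y'(z_0))\in\mathcal D_{z_0}$, and Jensen's inequality gives

$$Y''(z_0)=E[G(z_0,y,q)]\ge G\big(z_0,Y(z_0),Y'(z_0)\big).$$

Smiles are 2-Lipschitz, so dominated convergence shows that $\bar V$ is continuous, with right derivative $U'(z_0)$ at $z_0$. Thus $\bar V$ satisfies the condition of the chosen case, and Lemma 2(i) applies. Each $V$ is nondecreasing in $\tau$ by the envelope formula, and so is $\bar V$. Lemma 2(ii) completes the first assertion.

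For the last assertion, put $\Delta(z)=V(z)-2z$, which is nonincreasing. For $z>0$,

$$\Phi(\Delta/2)-1/z\le C(e^{zV})\le\Phi(\Delta/2),$$

because $K\Phi(-b)=\varphi(a)/h(b)\le1/z$. As $z\to\infty$, either the strike $e^{zV}$ tends to infinity or $V\to0$. In both cases, $C(\infty)=0$ if and only if $\Delta(z)\to-\infty$.

In case (c), $\bar V$ is bounded, so $\bar V-2z\to-\infty$. In cases (a) and (b), $\bar V$ is the $L^2$ or $L^1$ norm of $V$. For $2z\ge M>0$, the triangle inequality gives

$$\bar V(z)\le2z-M+\|(\Delta(z)+M)^+\|.$$

The last term tends to zero by dominated convergence, and $M$ is arbitrary. ∎

*Proof of Corollary 1.* Condition (a) is immediate when $-1<\mu\le0$. In general, (A5) gives

$$\mu=-z\eta\le\frac{|z|}{h(s-|z|)},\qquad s=v/2.$$

The bound increases with $|z|$. For $|z|\le2$ we obtain $w\mu\le8s^2/h(s-2)$. The logarithmic derivative of the right side is $2/s+s-2-h(s-2)$, which is positive on $(0,1]$.

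If $v\le2$, then $w\mu\le8/h(-1)<29$, so $w(\mu+3)<41$. This implies (a), since $\mu(\mu+4)\le(\mu+1)(\mu+3)$. If $v\le1$, then $w\mu\le2/h(-3/2)<16$, which implies (b). Convexity of $\mathcal K$ is Theorem 1 for a distribution with two values. ∎

*Proof of Corollary 2.* Apply Theorem 1 to the distribution with weights $\pi_t(\mathbf Z)$, and to a regular conditional distribution of the call surface given $\mathbf Z_t$. ∎

*Proof of Corollary 3.* Between quoted maturities, each smile is an average covered by Theorem 1. The remaining total variances have the form $\lambda V^2$ with $0<\lambda<1$, or $V^2+\gamma$ with $\gamma\ge0$. The case $\gamma=0$ is trivial. The others are the limits, as $\varepsilon\to0$, of

$$\lambda V^2+(1-\lambda)\varepsilon\qquad\text{and}\qquad(1-\varepsilon)V^2+\varepsilon\cdot(\gamma/\varepsilon).$$

These are averages of $V$ with flat smiles, which satisfy (a).

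Call functions are bounded and 1-Lipschitz, so the corresponding call functions converge locally uniformly along a subsequence. The equation $B(zV,V)=C(e^{zV})$ passes to the limit and shows that the limit is a call function with the required smile. The extended surface is nondecreasing in $\tau$, so Lemma 2(ii) applies. ∎

### V Proofs of Theorems 2 and 3

We use two constructions. In any convention and scale, the smiles of lines solve an equation $y''=G(\zeta,y,q)$ obtained from $JV''=\Pi$. By (A2), the SPD of any other curve with $D>0$ has the sign of $y''-G$.

*First construction.* Suppose the Hessian of $G$ in $(y,q)$ has a negative direction at a point where (A5) is strict and $D>0$. Take two lines whose pairs $(y,q)$ lie symmetrically about this point, at a small distance in that direction. Their average has $y''<G$, and hence a negative SPD.

*Second construction.* Suppose (A5) is strict and $D>0$ at $(v,p)$. Take two lines with level $v$ at $\zeta$ and slopes $p\pm\delta$, with $\delta$ small. Their $\psi$-average $\bar V$ has level $v$ and slope $p$. Since $\Pi$ is a cubic in $p$,

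$$J\bar V''-\Pi=\delta^2\Big[\tfrac12\Pi_{pp}+J\frac{\psi''}{\psi'}\Big]. \tag{A9}$$

The SPD is negative whenever the bracket is negative.

*Proof of Theorem 2.* (i) A violation persists under small changes. We may therefore assume that (A3) is strict and $p\ne0$. The determinant (A7) or (A8) is then negative, and the first construction applies.

(ii) Suppose that some scale works. Lines with zero slope at $z$ exist at every level, and they have $y''=-v\psi'(v)$ there. Averaging two of them shows that $v\psi'(v)$ is concave as a function of $y$. Its derivative in $y$, which is $1+v\psi''/\psi'$, must therefore be nonincreasing.

On the other hand, $\frac12\Pi_{pp}=2+v^2/4+3vzp/4$. As $z\to\infty$, we have $zR_{-z}(v)\to v$, so $zp$ can be arbitrarily close to $-v$ with (A3) strict. By (A9), $v\psi''/\psi'\ge v^2/2-2$ for every $v$. A nonincreasing function cannot satisfy this bound. ∎

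*Proof of Theorem 3.* (i) Fix $v$ and let $z=k/v$ vary with $\zeta$. Then $m=\lambda z+c$, where $\lambda=vJ'/J$ and $c=A'-AJ'/J$, and $m_v=O(|z|)$. The two equalities in the theorem say that $\lambda=1$ and $c=0$. If either fails, we show that $\Pi_{pp}$ can be made arbitrarily negative. Then (A9) applies whatever the scale.

At $p=0$, where (A5) is strict and $\mu=0$,

$$\tfrac12\Pi_{pp}=2J'-\frac Jv\Big[(3m-z)(m-z)-\frac{v^2}{4}\Big].$$

If $\lambda>1$, this tends to $-\infty$ as $z\to\infty$. If $\lambda=1$ and $c\ne0$, it does so as $cz\to+\infty$.

If $\lambda<1$, let $z\to\infty$ and take $\eta=1/(b+1)$. Then (A5) is strict, because $h(b)<b+1$ for $b\ge0$, and $\mu=-z\eta<0$. The corresponding slope is

$$p=\frac{J}{b+1-m}\sim\frac{J}{(1-\lambda)z}.$$

The three factors $D$, $D+ap$ and $D-bp$ equal $p(b+1)$, $p(v+1)$ and $p$. Their derivatives in $p$ are $m$, $m+a$ and $m-b$. Half the second derivative of their product is thus $p[(1-\lambda)^2z^3+O(z^2)]$. The other terms of $\frac12\Pi_{pp}$ are bounded, so

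$$\tfrac12\Pi_{pp}=-\frac{J(1-\lambda)}{v}\,z^2+O(z)\longrightarrow-\infty.$$

If both equalities hold on an interval, $A$ and $J$ are proportional to $v$ there, and $\zeta$ is an affine function of $z$.

(ii) At fixed strike, $\frac12\Pi_{pp}=ab/v=-d_1d_2/v$. With $p=0$ and $\psi(v)=v$, (A9) gives the claim for volatility.

For the other claims, expand at $p=0$:

$$\frac\Pi J=-\frac{J^2}{v}-\frac{J(3m-2z)}{v}\,p+O(p^2).$$

At fixed strike with $y=w$, this gives

$$G=-2+\frac{2kq}{w}+O(q^2).$$

At fixed $d_1$ or $d_2$, with $y=v^i$ and $i\in\{1,2\}$, it gives

$$G=-iy-(\zeta\pm2v)\,q+O(q^2).$$

In each case $G_{yy}=0$ and $G_{yq}\ne0$ at $q=0$, provided $k\ne0$ in the first. The Hessian is indefinite, and the first construction gives the failure, with $\mu$ arbitrarily close to zero. ∎

## References

Ackerer, Damien, Natasa Tagasovska, and Thibault Vatter, 2020, Deep smoothing of the implied volatility surface, *Advances in Neural Information Processing Systems* 33.

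Aït-Sahalia, Yacine, and Jefferson Duarte, 2003, Nonparametric option pricing under shape restrictions, *Journal of Econometrics* 116, 9–47.

Aït-Sahalia, Yacine, and Andrew W. Lo, 1998, Nonparametric estimation of state-price densities implicit in financial asset prices, *Journal of Finance* 53, 499–547.

Barski, Michał, and Maciej Wiśniewolski, 2026, Implied volatility models without static arbitrage, arXiv:2611.18937.

Benko, Michal, Matthias Fengler, Wolfgang Härdle, and Miloš Kopa, 2007, On extracting information implied in options, *Computational Statistics* 22, 543–553.

Breeden, Douglas, and Robert H. Litzenberger, 1978, Prices of state-contingent claims implicit in option prices, *Journal of Business* 51, 621–651.

Buehler, Hans, Blanka Horvath, Anastasis Kratsios, Yannick Limmer, and Raeid Saqur, 2026, SANOS: Smooth strictly arbitrage-free non-parametric option surfaces, arXiv:2601.11209.

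Clevenger, Charles, and Xiang Wan, 2026, WSVI: A dimensionless shape family for implied volatility and its static no-arbitrage structure, arXiv:2608.22620.

Corbetta, Jacopo, Pierre Cohort, Ismail Laachir, and Claude Martini, 2019, Robust calibration and arbitrage-free interpolation of SSVI slices, *Decisions in Economics and Finance* 42, 665–677.

De Marco, Stefano, 2021, On the harmonic mean representation of the implied volatility, *SIAM Journal on Financial Mathematics* 12, 551–565.

Deschâtres, Fabrice, 2026, Convex volatility interpolation, *Risk*.

Fengler, Matthias, 2009, Arbitrage-free smoothing of the implied volatility surface, *Quantitative Finance* 9, 417–428.

Firey, William J., 1961, Polar means of convex bodies and a dual to the Brunn-Minkowski theorem, *Canadian Journal of Mathematics* 13, 444–453.

Fukasawa, Masaaki, 2012, The normalizing transformation of the implied volatility smile, *Mathematical Finance* 22, 753–762.

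Gatheral, Jim, and Antoine Jacquier, 2014, Arbitrage-free SVI volatility surfaces, *Quantitative Finance* 14, 59–71.

Kellerer, Hans G., 1972, Markov-Komposition und eine Anwendung auf Martingale, *Mathematische Annalen* 198, 99–122.

Lee, Roger W., 2005, Implied volatility: Statics, dynamics, and probabilistic interpretation, in *Recent Advances in Applied Probability* (Springer, New York).

Lucic, Vladimir, 2021, Normalizing volatility transforms and parameterization of volatility smile, Working paper, SSRN.

Mingone, Arianna, 2022, Smiles in delta, arXiv:2209.00406.

Noguer i Alonso, Miquel, 2026, The mathematics of volatility surfaces, arXiv:2608.05198.

Roper, Michael, 2010, Arbitrage free implied volatility surfaces, Working paper, University of Sydney.

Sampford, Michael R., 1953, Some inequalities on Mill's ratio and related functions, *Annals of Mathematical Statistics* 24, 130–132.
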